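# The Optimal Query Cost of Attacking Adaptive Smoothing with a Secret Policy on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive smoothing lets a policy mix an accurate classifier with a robust one, and it performs best when the adversary cannot differentiate the policy. We determine what hiding the policy can achieve in a two-class model with one robust feature, one fragile feature, and $d$ Gaussian features. Suppose that the policy repairs a fraction $\lambda$ of the robust classifier's errors in each class, and that an $\ell_p$ adversary has radius $r$ left after fooling the accurate classifier.

For fixed $\lambda$, $r$, and $2\le p<\infty$, the largest share of the robust accuracy that can be retained tends to $1-\lambda$ against $o(d^{2/p})$ queries. Against $\omega(d^{2/p})$ queries it tends to the exact white-box value $1-\Phi(\Phi^{-1}(\lambda)+r)$. For small $\lambda$ and every radius at least a fixed factor above the white-box threshold $\sqrt{2\log(1/\lambda)}$, breaking the best policy takes $\Theta\big((1+d^{2/p}/r^2)/\lambda\big)$ queries. For $p=\infty$ and a sufficiently large factor, it takes $\Theta(1/\lambda)$.

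The attacks apply to arbitrary measurable sets. They make the sharp Gaussian isoperimetric inequality algorithmic, and they replace the known polynomial query bounds for Gaussian computational concentration with optimal ones.

## 1 INTRODUCTION

Bai et al. [2022] combine a standard classifier $g(\cdot)$ with a robust classifier $h(\cdot)$ through an input-dependent weight, called the policy. In their "gray-box" setting, the adversary has the gradients of both base models but not of the policy. The mixture then reaches 94.92% clean and 45.94% attacked accuracy on CIFAR-10, close to the better base model on each count. Both numbers fall in their white-box settings. Later work improves the mixture and its certificates [Bai et al., 2024a,b].

Their Theorem 3 provides a policy that loses nothing on a separated test set, but that policy is defined from the test labels. This leaves the question of how much a policy chosen in advance can gain by being secret. We answer it for adversaries that may evaluate the policy $q$ times, in a variant of the trade-off model of Tsipras et al. [2019].

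Section 3 reduces the question to finding a nearby point of a hidden set. Section 4 constructs a policy that resists all adaptive attacks with few queries. Section 5 gives attacks that work against every policy, however irregular. Section 6 shows that the two sides match.

The closest earlier work concerns "computational concentration of measure." Isoperimetry implies that adversarial examples exist [Fawzi et al., 2018]. Mahloujifar and Mahmoody [2019] and Etesami et al. [2020] find them with polynomially many queries in product spaces, and the latter also prove lower bounds for nonadaptive attacks. Etesami et al. [2021] obtain optimal online attacks on uniform bits. For a set of Gaussian measure $\lambda$, Beigi et al. [2025] reach expected squared Euclidean distance $O(\log(1/\lambda))$ in time $\mathrm{poly}(d/\lambda)$. We obtain the optimal number of queries, with a matching lower bound for adaptive attacks. We also attain the exact isoperimetric curve at every fixed radius, up to any fixed additive error, with $O(d)$ queries.

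## 2 BACKGROUND

### 2.1 NOTATIONS

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $Z$ for a sample from it, and $\Phi$ for the standard normal distribution function. Densities and $L^s$ norms are relative to $\gamma$. All sets and functions are measurable.

Throughout, $p\in[2,\infty]$ and $D=\mathbb E\|Z\|_p\ge\sqrt{2/\pi}$. We have $D\le\sqrt p\,d^{1/p}$ for finite $p$, and $D\le\sqrt{2\log(2d)}$ for $p=\infty$. In the latter case $d^{2/p}$ means $1$.

### 2.2 ADAPTIVE SMOOTHING

Consider two classes $\pm1$ and scalar logits whose gradients have equal norms. The composite classifier of Bai et al. [2022] then predicts the sign of

$$g^\alpha(x)=\frac{g(x)+\alpha(x)h(x)}{1+\alpha(x)},\qquad \alpha(x)\in[0,\infty].$$

The value $\alpha=0$ selects $g(\cdot)$, and $\alpha=\infty$ selects $h(\cdot)$. A zero logit counts as an error.

### 2.3 GAUSSIAN TOOLS

For $\rho\in[0,1]$, let $T_\rho f(z)=\mathbb E f(\rho z+\sqrt{1-\rho^2}Z)$. If $W$ has density $f$ and is independent of $Z$, then $\rho W+\sqrt{1-\rho^2}Z$ has density $T_\rho f$. For $f\in L^2$, the Hermite expansion gives

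$$T_\rho f=\mathbb Ef+\rho\,\langle\mathbb E[Zf(Z)],\cdot\rangle+f_\rho,\qquad \|f_\rho\|_{L^2}\le\rho^2\|f\|_{L^2},\tag{1}$$

where $f_\rho$ is orthogonal to all affine functions. We also use two classical inequalities.

- **Hypercontractivity** [Nelson, 1973]: $\|T_{1/\sqrt5}f\|_{L^6}\le\|f\|_{L^2}$.
- **Transport inequality** [Talagrand, 1996]: a vector $W$ with law $\nu$ can be coupled with $G\sim\gamma$ so that $\mathbb E\|W-G\|_2^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

Finally, if $\sum_i\tau_i^2=1$, an algorithm can *split* a given $z\sim\gamma$ as $z=\sum_i\tau_i\xi_i$ with independent $\xi_i\sim\gamma$. It draws independent $\xi_i^0\sim\gamma$ and sets $\xi_i=\xi_i^0+\tau_i(z-\sum_j\tau_j\xi_j^0)$.

## 3 ADAPTIVE SMOOTHING WITH A SECRET POLICY

Fix an $\ell_p$ attack radius $\epsilon$, an error rate $\beta\in(0,1/2)$, and $\zeta\in(0,\epsilon/2)$. The label $y$ is uniform on $\{\pm1\}$. The input is $x=(x_h,x_g,z)$, where:

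- $x_h=2\epsilon y$ with probability $1-\beta$, and $x_h=-2\epsilon y$ otherwise;
- $x_g=\zeta y$;
- $z\sim\gamma$ is independent of the other variables.

The base models are $g(x)=x_g$ and $h(x)=x_h$. Thus $g(\cdot)$ has clean accuracy $1$ and robust accuracy $0$, while both accuracies of $h(\cdot)$ equal $1-\beta$. After flipping $x_g$, the adversary can still move $z$ by

$$r=\big(\epsilon^p-(2\zeta)^p\big)^{1/p},\qquad\text{with }r=\epsilon\text{ when }p=\infty.$$

A *secret policy* is a random function $\alpha(\cdot)$, independent of the test point. It has *gain* $\lambda\in(0,1)$ if every realization gives clean accuracy at least $1-\beta+\lambda\beta$ on each class.

A *$q$-query attack* knows the model, the law of the policy, and the test pair $(x,y)$. It evaluates $\alpha(\cdot)$ at up to $q$ adaptively chosen points, which may lie anywhere. It then returns a point within distance $\epsilon$ of $x$. We study the retained share of the robust accuracy,

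$$R(\lambda,q)=\sup_{\text{policies of gain }\lambda}\ \ \inf_{q\text{-query attacks}}\ \frac{\mathbb P[\text{the returned point is classified as }y]}{1-\beta}.$$

For fixed $\epsilon$ and $d\to\infty$, a test set of any fixed size satisfies the separation assumption of Bai et al. [2022, Theorem 3] with probability tending to one. The limits below therefore apply even though a policy tailored to the test set would lose nothing.

### 3.1 REDUCTION TO A HIDDEN SET

Consider the following game. A defender draws a set $A\subseteq\mathbb R^d$ with $\gamma(A)\ge\lambda$. An attacker receives an independent $z\sim\gamma$ and makes $q$ membership queries. It succeeds if it returns $z'\in A$ with $\|z'-z\|_p\le r$. We claim that $R(\lambda,q)$ is the supremum of the failure probabilities that the defender can force.

Given a policy of gain $\lambda$, let $A_y=\{z:y\,g^\alpha(2\epsilon y,-\zeta y,z)<0\}$. The clean accuracy on class $-y$ is at most $1-\beta+\beta\gamma(A_y)$, so $\gamma(A_y)\ge\lambda$. When $h(\cdot)$ is wrong, flipping $x_g$ makes both base models wrong, and hence the mixture. When $h(\cdot)$ is right, it suffices to flip $x_g$ and move $z$ into $A_y$.

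Conversely, given a random set $A$, let $\alpha(x)=0$ when $z\in A$ and $|x_g|\ge\zeta$, and let $\alpha(x)=\infty$ otherwise. This policy has gain $\lambda$, and each evaluation can be simulated by one membership query. If $h(\cdot)$ is right at the test point, an error requires changing $x_g$ by at least $2\zeta$ and moving $z$ into $A$. This proves the claim.

Returning $z'=z$ succeeds with probability at least $\lambda$. On the other hand, the defender may publish the set $\{z:z_1\le\Phi^{-1}(\lambda)\}$. Hence

$$1-\Phi\big(\Phi^{-1}(\lambda)+r\big)\ \le\ R(\lambda,q)\ \le\ 1-\lambda.\tag{2}$$

The upper bound is the linear trade-off of Tsipras et al. [2019]. By Gaussian isoperimetry [Borell, 1975], the lower bound is the value against an adversary that knows the policy. For $\lambda=1/2$ and $r=3$, the two bounds are about $0.0013$ and $0.5$.

## 4 CONSTRUCTING A POLICY THAT RESISTS QUERIES

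Our policy trusts $g(\cdot)$ on a finely scattered random $1/M$ fraction of a random halfspace. An attacker has to learn the direction of the halfspace, and only about one query in $M$ carries information about it.

**Theorem 1.** *For all integers $M\ge1$ and $k\ge0$ with $M\lambda<1$, and all $t>0$,*

$$R(\lambda,q)\ge1-M\lambda-t-(2^k-1)\exp\Big(-\frac{t^2d^{2/p}}{2r^2}\Big)-\frac{4(q+1)}{M(k+1)}.$$

Appendix A.1 contains the proof. Głuch and Urbanke [2021] previously derived query lower bounds from the randomness of a decision boundary. Here, the scattering multiplies the cost of learning the boundary by a factor of order $1/\lambda$.

## 5 ATTACKING AN ARBITRARY POLICY

The following attacks use only predicted labels and do not need the law of the policy.

### 5.1 AN EXACT SAMPLER THAT MOVES LITTLE

**Theorem 2.** *Let $\gamma(A)\ge\lambda$, let $L=\log(1/\lambda)$, and let $k\ge1$ be an integer. There is an algorithm that maps $z\sim\gamma$ to a point $z'$ with law exactly $\gamma(\cdot\mid A)$, using at most $k/\lambda$ membership queries in expectation. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

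$$\|z'-z\|_p\le\sqrt{2L}+C_\delta\Big(1+\frac{\sqrt L}{k^{1/4}}+\frac D{\sqrt k}\Big),$$

*where $C_\delta$ depends only on $\delta$.*

See Appendix A.2 for the proof. The algorithm follows the Föllmer process, which Lehec [2013] used to prove the transport inequality. It replaces the drift at each step with a single posterior sample, in the spirit of stochastic localization [El Alaoui and Montanari, 2022]. The sampling noise then becomes part of the Gaussian increment, so it causes no error in the output law.

### 5.2 REACHING THE WHITE-BOX CURVE

**Theorem 3.** *For all $\lambda\in(0,1)$ and $r,\eta>0$, there is a constant $C=C(\lambda,r,\eta)$ with the following property. For every $d$ and $p$, one attack with at most $CD^2$ queries succeeds against every set $A$ of measure at least $\lambda$ with probability at least*

$$\Phi\big(\Phi^{-1}(\lambda)+r\big)-\eta.$$

We prove this in Appendix A.3. The analysis uses the martingale from stochastic proofs of Gaussian isoperimetry [Barthe and Maurey, 2000, Eldan, 2015]. The attack estimates gradients by signed averages, as decision-based attacks do [Chen et al., 2020]. For $p>2$, it has too few queries to estimate a gradient accurately in the Euclidean norm. We show that the estimation error can be absorbed into the Gaussian input, at a cost in total variation that does not depend on $d$.

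### 5.3 A DIMENSION-FREE $\ell_\infty$ ATTACK

For $p=\infty$, the preceding bounds involve $\log d$. At large radii, this dependence can be removed.

**Theorem 4.** *For $p=\infty$, there is a nonadaptive $q$-query attack that fails against every set $A$ of measure at least $\lambda$ with probability at most $16e^{-r^2/32}/\lambda+e^{-q\lambda/2}$.*

The proof appears in Appendix A.4.

## 6 THE RESULTING TRADE-OFF

Both ends of (2) are attained in the limit, and for finite $p$ the change occurs at order $d^{2/p}$ queries.

**Corollary 5.** *Fix $p\in[2,\infty)$, $\lambda\in(0,1)$, and $r>0$. As $d\to\infty$,*

$$R(\lambda,q)\to\begin{cases}1-\lambda&\text{if }q/d^{2/p}\to0,\\[2pt]1-\Phi\big(\Phi^{-1}(\lambda)+r\big)&\text{if }q/d^{2/p}\to\infty.\end{cases}$$

*For $p=\infty$, the second limit holds if $q/\log d\to\infty$.*

The next result allows the gain, the radius, and the dimension to vary together.

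**Corollary 6.** *Fix $p\in[2,\infty]$ and $\delta\in(0,1/2)$. There are $c,C>0$, depending only on $p$ and $\delta$, such that the following holds for all $d$, $r$, and $\lambda\le\delta/4$. Let*

$$Q=\frac1\lambda\Big(1+\frac{d^{2/p}}{r^2}\Big).$$

*(a) If $q+1\le cQ$, then $R(\lambda,q)\ge1-\delta$.*

*(b) Assume $r\ge(1+\delta)\sqrt{2\log(1/\lambda)}+C$ if $p<\infty$, and $r\ge\sqrt{32\log(32/(\lambda\delta))}$ if $p=\infty$. If $q\ge CQ$, then $R(\lambda,q)\le\delta$.*

Appendix A.5 derives both corollaries. For finite $p$, the radius condition in (b) is asymptotically sharp. Indeed, (2) shows that a public policy retains $1-\delta$ whenever $r\le\Phi^{-1}(1-\lambda)-\Phi^{-1}(1-\delta)$, and this bound is asymptotic to $\sqrt{2\log(1/\lambda)}$ as $\lambda\to0$.

## 7 CONCLUSIONS

In our Gaussian model, an evaluation with few queries can report the full linear trade-off for a policy that has almost no white-box robustness. At fixed gain and radius, $O(d)$ queries under $\ell_2$ attacks, or $O(\log d)$ under $\ell_\infty$ attacks, bring the best secret policy within any fixed error of the best public one. At small gains and large radii, the query budget that a policy can withstand is inversely proportional to its gain.

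The model is synthetic, the budget is counted per test input, and our optimal policy is not claimed to be a small network. We have not optimized the constant in Theorem 3 or determined whether its $\log d$ factor is needed for $p=\infty$.

## A PROOFS

### A.1 PROOF OF THEOREM 1

**The set.** Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$ and let $H=\{z:\langle\theta,z\rangle\ge\Phi^{-1}(1-M\lambda)\}$. Partition $\mathbb R^d$ into cubes of Euclidean diameter $t$, and call a cube *selected* if it meets $H$. Divide every cube into $M$ parts of equal Gaussian measure. Declare one uniformly random part of each cube *open*, independently across cubes and independently of $\theta$.

Let $A$ be the union of the open parts of the selected cubes. Every realization satisfies $\gamma(A)\ge\gamma(H)/M=\lambda$.

**Few queries are informative.** Treat the attacker's output as query number $q+1$. Strengthen the oracle so that it reports whether the query lies in an open part and, if so, whether the cube is selected. Let $K$ be the number of cubes whose open part is found.

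At most $2(q+1)/M$ cubes receive more than $M/2$ queries. Now consider a query to a cube that has received at most $M/2$ earlier queries, none in its open part. Given $\theta$ and the history, the open part is uniform among at least $M/2$ candidates. The query therefore finds it with probability at most $2/M$. Adding the two contributions gives $\mathbb EK\le4(q+1)/M$, so

$$\mathbb P[K>k]\le\frac{4(q+1)}{M(k+1)}.$$

**Few informative queries do not reveal the direction.** Fix $z$, the attacker's coins, and the open parts. The run is then determined by the string of selection bits, with one bit for each open part found. The strings of complete runs are prefix-free, and a successful run must contain a positive bit. Hence at most $2^k-1$ strings can lead to success with $K\le k$.

Each of these strings determines a perturbation $\Delta=z'-z$ that does not depend on $\theta$. If $\|\Delta\|_p\le r$, then $\|\Delta\|_2^2\le d^{1-2/p}r^2$. Hoeffding's inequality gives

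$$\mathbb P_\theta\big[\langle\theta,\Delta\rangle\ge t\big]\le\exp\big(-t^2d^{2/p}/(2r^2)\big).$$

Finally, $z+\Delta\in A$ and $\langle\theta,\Delta\rangle<t$ imply $\langle\theta,z\rangle\ge\Phi^{-1}(1-M\lambda)-2t$. This event has probability at most $M\lambda+2t/\sqrt{2\pi}\le M\lambda+t$. A union bound completes the proof. $\square$

### A.2 PROOF OF THEOREM 2

**The algorithm.** Let $s_i=1-i/k$ for $0\le i\le k$. For $i<k$, let $\tau_i=(s_i^2-s_{i+1}^2)^{1/2}$ and $\rho_i=\tau_i/s_i$. These satisfy

$$\sum_i\tau_i^2=1,\qquad\tau_i\rho_i\le\frac2k,\qquad\rho_i^2\le\frac2{k-i}.\tag{3}$$

Split $z=\sum_i\tau_i\xi_i$ and set $Y_0=0$. At step $i=0,\dots,k-1$, draw fresh standard Gaussian vectors until one of them, denoted $Z_i$, satisfies $Y_i+s_iZ_i\in A$. Then set

$$\xi_i'=\rho_iZ_i+\sqrt{1-\rho_i^2}\,\xi_i,\qquad Y_{i+1}=Y_i+\tau_i\xi_i'.$$

The output is $z'=Y_k$. Below, "the past" refers to the variables of earlier steps. In particular, $\xi_i$ is independent of the past and of $Z_i$.

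**Output law and query count.** Define $v_i(u)=\mathbb P[u+s_iZ\in A]$, so that $v_0(0)=\gamma(A)$ and $v_k=\mathbf 1_A$. Given the past, $Z_i$ has density $\mathbf 1_A(Y_i+s_i\,\cdot)/v_i(Y_i)$. Apply $T_{\rho_i}$ and use $s_i\sqrt{1-\rho_i^2}=s_{i+1}$. This shows that $\xi_i'$ has conditional density

$$v_{i+1}(Y_i+\tau_i\,\cdot)/v_i(Y_i).$$

The densities telescope, so $(\xi_0',\dots,\xi_{i-1}')$ has density $v_i(Y_i)/\gamma(A)$ relative to $\gamma^{\otimes i}$. Consequently $v_i(Y_i)>0$ almost surely, and

$$\mathbb E[1/v_i(Y_i)]\le1/\lambda.\tag{4}$$

The left side is the expected number of queries at step $i$. The density for $i=k$ shows that $z'\sim\gamma(\cdot\mid A)$.

**Decomposing the displacement.** Let $L_i=\log(1/v_i(Y_i))$. This is the divergence of the conditional law of $Z_i$ from $\gamma$. The functions $\log u$ and $(1+\log u)^2$ are increasing and concave on $[1,\infty)$. Thus (4) gives

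$$\mathbb EL_i\le L,\qquad\mathbb EL_i^2\le(1+L)^2.$$

For the analysis only, apply the transport inequality conditionally on the past to couple $Z_i$ with $G_i\sim\gamma$, independently of $\xi_i$. Include $G_i$ in the past of later steps. All the $G_i$ and $\xi_i$ are then independent standard Gaussians. Write $Z_i=G_i+m_i+N_i$, where $m_i=\mathbb E[Z_i\mid\text{past}]$ is a function of $Y_i$. The $N_i$ are martingale differences, and

$$\|m_i\|_2^2+\mathbb E\big[\|N_i\|_2^2\mid\text{past}\big]\le2L_i.\tag{5}$$

Put $\widetilde G_i=\rho_iG_i+\sqrt{1-\rho_i^2}\,\xi_i$, $e_i=\rho_im_i$, and $j=\lceil\sqrt k\rceil$. Then $\xi_i'=\widetilde G_i+\rho_iN_i+e_i$, so

$$z'-z=\sum_i\tau_i(\widetilde G_i-\xi_i)+\sum_i\tau_i\rho_iN_i+\sum_{i\ge k-j}\tau_ie_i+\sum_{i<k-j}\tau_ie_i.\tag{6}$$

We bound these sums using (3) and (5).

- The first is an isotropic Gaussian with coordinate variance at most $2\sum_i\tau_i^2\rho_i^2\le8/k$. Its expected $\ell_p$ norm is at most $D\sqrt{8/k}$.
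- The second has expected squared $\ell_2$ norm at most $8L/k$.
- The third has expected $\ell_2$ norm at most $(2j/k)\sqrt{2L}\le4\sqrt{2L/k}$.
- By Cauchy–Schwarz, the fourth has squared $\ell_2$ norm at most $S=\sum_{i<k-j}\|e_i\|_2^2$.

**Bounding $S$.** With all sums restricted to $i<k-j$, define

$$U=\sum_i\Big(\langle e_i,\xi_i'\rangle-\tfrac12\|e_i\|_2^2\Big)=\frac S2+\underbrace{\sum_i\langle e_i,\widetilde G_i\rangle}_{U_1}+\underbrace{\sum_i\rho_i^2\langle m_i,N_i\rangle}_{U_2}.$$

Each $e_i$ is a function of $\xi_0',\dots,\xi_{i-1}'$, which we extend by zero where $v_i(Y_i)=0$. If the $\xi_i'$ were independent standard Gaussians, $e^U$ would have mean one. Their actual joint density is at most $1/\lambda$, so $\mathbb Ee^U\le e^L$.

Both $U_1$ and $U_2$ are sums of square-integrable martingale differences. Jensen's inequality therefore gives $\mathbb ES=2\,\mathbb EU\le2L$. Using (3) and (5) again,

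$$\mathbb EU_1^2=\mathbb ES\le2L,\qquad\mathbb EU_2^2\le\sum_{i<k-j}\rho_i^4\,\mathbb EL_i^2\le\frac{4(1+L)^2}j.$$

Apply Markov's inequality to $e^U$, $U_1^2$, and $U_2^2$. With probability at least $1-\delta/2$,

$$S\le2L+O_\delta\big(1+\sqrt L+k^{-1/4}L\big),$$

which implies $\sqrt S\le\sqrt{2L}+O_\delta(1+k^{-1/4}\sqrt L)$. Markov's inequality for the first three sums in (6), together with $\|\cdot\|_p\le\|\cdot\|_2$, finishes the proof. $\square$

### A.3 PROOF OF THEOREM 3

The attack repeatedly uses the following lemma, which is proved in Appendix A.3.1.

**Lemma 7.** *Let $f:\mathbb R^d\to\{0,1\}$, $a=\mathbb E[Zf(Z)]$, $\kappa\in[0,1]$, and $n\ge1$. With $n$ queries to $f$, one can map $\xi\sim\gamma$ to a vector $\xi'$ such that*

$$\mathrm{TV}\big(\mathrm{law}(\xi'),\mathcal N(\kappa a,I_d)\big)=O(1/n),\qquad\mathbb E\|\xi'-\xi-\kappa a\|_p\le2D/\sqrt n.$$

*The implied constant is absolute.*

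**Parameters.** For $\iota\in(0,1/4)$, define on $[0,1]\times[0,r]$ the potential

$$V(v,b)=\Phi(\psi(v)+b),\qquad\psi(v)=\Phi^{-1}\big(\iota+(1-2\iota)v\big).$$

It is smooth and increasing in both variables. Since $\psi''=\psi\,\psi'^2$, its partial derivatives satisfy

$$V_v=\psi'V_b,\qquad V_{vv}=-b\,\psi'^2V_b.\tag{7}$$

As $\iota\to0$, we have $V(\iota,r)\to0$ and $\psi(\lambda)\to\Phi^{-1}(\lambda)$. We may therefore fix $\iota$ and $r_0\in(0,r)$ such that

$$V(\lambda,r_0)-V(\iota,r)\ge\Phi\big(\Phi^{-1}(\lambda)+r\big)-\eta/4.\tag{8}$$

Theorem 2 with $k=\lceil D^2\rceil$ gives a constant $B=B(\iota,\eta)$ with the following property. For any set of measure at least $\iota$, with probability at least $1-\eta/4$, the sampler uses at most $BD^2$ queries and moves its input by at most $B$ in $\ell_p$. Fix $\Lambda\ge1$ such that $Be^{-\Lambda/2}\le(r-r_0)/3$.

From now on, implied constants depend only on $\lambda$, $r$, and $\eta$. Let $\rho>0$ be small, and set

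$$J=\lceil\Lambda/\rho^2\rceil,\qquad n=\lceil\rho^{-6}D^2\rceil,\qquad s_i=(1-\rho^2)^{i/2}.$$

**The attack.** Split $z=\sum_{i<J}\rho s_i\xi_i+s_J\xi_J$. Start with $Y_0=0$ and $b_0=r_0$. The number $b_i$ records the unspent radius. At step $i$, write

$$f_i=\mathbf 1_A(Y_i+s_i\,\cdot),\qquad v_i=\mathbb Ef_i(Z),\qquad a_i=\mathbb E[Zf_i(Z)],\qquad w_i=\|a_i\|_2^2\le\tfrac14.$$

For $\rho$-correlated standard Gaussians $Z$ and $Z'$, (1) gives

$$\mathbb E[f_i(Z)f_i(Z')]=v_i^2+\rho w_i+O(\rho^2).$$

Using $\lceil\rho^{-4}\rceil$ such pairs, estimate this expectation and $v_i$, each with mean absolute error at most $\rho^2$. Solving for $w_i$ and clipping yields estimates $\hat v_i,\hat w_i\in[0,1]$ with conditional mean absolute errors $O(\rho)$.

Apply Lemma 7 to $f_i$ and $\xi_i$, with $\kappa_i=\rho b_i\psi'(\hat v_i)$, to obtain $\xi_i'$. Then update

$$Y_{i+1}=Y_i+\rho s_i\xi_i',\qquad b_{i+1}=b_i\sqrt{1-\rho^2\psi'(\hat v_i)^2\hat w_i}.$$

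For small $\rho$, the square root is real and $\kappa_i\le1$.

After $J$ steps, run the sampler of Theorem 2 on $\xi_J$ and the set $\{f_J=1\}$, allowing it at most $BD^2$ queries. If it returns $\xi_J'$, then $z'=Y_J+s_J\xi_J'$ lies in $A$. Output this point if it is within distance $r$ of $z$, and output $z$ in all other cases.

**The potential is almost a martingale.** Condition on the past and on the estimates at step $i$. We have $v_{i+1}-v_i=F(\xi_i')$, where $F=T_\rho f_i-v_i$ has mean zero and $|F|\le1$. For $\rho\le1/\sqrt5$, hypercontractivity gives

$$\|F\|_{L^6}\le\|T_{\sqrt5\rho}(f_i-v_i)\|_{L^2}=O(\rho).$$

The density of $\mathcal N(\kappa_ia_i,I_d)$ is $1+\kappa_i\langle a_i,\cdot\rangle+O(\rho^2)$ in $L^2$. By Lemma 7, the law of $\xi_i'$ is within $O(\rho^6)$ of this Gaussian in total variation. Hence (1) and Cauchy–Schwarz give

$$\mathbb EF(\xi_i')=\rho\kappa_iw_i+O(\rho^3),\qquad\mathbb EF(\xi_i')^2=\rho^2w_i+O(\rho^3),\qquad\mathbb E|F(\xi_i')|^3=O(\rho^3).$$

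Also, $b_{i+1}-b_i=-\frac12\rho^2b_i\psi'(\hat v_i)^2\hat w_i+O(\rho^4)$.

Now average over the estimates. Replacing $\hat v_i,\hat w_i$ with $v_i,w_i$ in these expressions costs $O(\rho^3)$. Taylor's formula, with all derivatives evaluated at $(v_i,b_i)$, yields

$$\mathbb E\big[V(v_{i+1},b_{i+1})-V(v_i,b_i)\mid\text{past}\big]=\rho^2w_i\Big(b_i\psi'V_v+\tfrac12V_{vv}-\tfrac12b_i\psi'^2V_b\Big)+O(\rho^3).$$

The term in parentheses vanishes by (7). Summing over the $J=O(\rho^{-2})$ steps and using $v_0\ge\lambda$, we obtain

$$\mathbb EV(v_J,b_J)\ge V(\lambda,r_0)-O(\rho).$$

Since $V(v_J,b_J)\le\mathbf 1\{v_J\ge\iota\}+V(\iota,r)$, inequality (8) implies

$$\mathbb P[v_J\ge\iota]\ge\Phi\big(\Phi^{-1}(\lambda)+r\big)-\eta/4-O(\rho).\tag{9}$$

**The displacement.** We have

$$z'-z=\sum_{i<J}\rho s_i\kappa_ia_i+\sum_{i<J}\rho s_i(\xi_i'-\xi_i-\kappa_ia_i)+s_J(\xi_J'-\xi_J).$$

Note that $\sum_i\rho^2s_i^2\le1$ and $\kappa_i^2\hat w_i=b_i^2-b_{i+1}^2$. The squared $\ell_2$ norm of the first sum is therefore at most

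$$\sum_i\kappa_i^2w_i\le r_0^2+\sum_i\kappa_i^2|w_i-\hat w_i|,$$

and the last sum has expectation $O(\rho)$. By Lemma 7, the second sum in the displacement has expected $\ell_p$ norm at most $2JD/\sqrt n=O(\rho)$. Except with probability $O(\rho)$, the two sums together thus have $\ell_p$ norm at most $r_0+2(r-r_0)/3$.

The vector $\xi_J$ is independent of the first $J$ steps. Whenever $v_J\ge\iota$, with conditional probability at least $1-\eta/4$, the final stage terminates and contributes at most $s_JB\le(r-r_0)/3$.

Together with (9), this gives success probability at least $\Phi(\Phi^{-1}(\lambda)+r)-\eta/2-O(\rho)$. Choose $\rho=\rho(\lambda,r,\eta)$ so that the last term is at most $\eta/2$. The number of queries is at most $J(n+2\lceil\rho^{-4}\rceil)+BD^2=O(D^2)$. $\square$

#### A.3.1 Proof of Lemma 7

Query $f$ at independent $Z_1,\dots,Z_n\sim\gamma$, and let $W_j=(2f(Z_j)-1)Z_j$. Each $W_j$ has mean $2a$ and density $\phi(u)=f(u)+1-f(-u)\in[0,2]$. Set $t=\kappa/(2n)$ and $\sigma=\sqrt{1-nt^2}\ge\sqrt3/2$, and return

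$$\xi'=t\sum_jW_j+\sigma\xi.$$

Replace the $W_j$ one at a time with independent copies of $Z+2a$. After all replacements, the law is exactly $\mathcal N(\kappa a,I_d)$. Each replacement changes the law by at most the total variation distance between $tW_1+\sigma\xi$ and $t(Z+2a)+\sigma\xi$.

Divide both vectors by $\sqrt{t^2+\sigma^2}$, and put $\varrho=t/\sqrt{t^2+\sigma^2}\le1/n$. Their densities become

$$T_\varrho\phi\qquad\text{and}\qquad\exp\big(2\varrho\langle a,\cdot\rangle-2\varrho^2\|a\|_2^2\big).$$

Both equal $1+2\varrho\langle a,\cdot\rangle+O(\varrho^2)$ in $L^2$. For the first, this is (1). For the second, the squared error is $e^u-1-u$ with $u=4\varrho^2\|a\|_2^2\le\varrho^2$. The $n$ replacements therefore cost $O(n\varrho^2)=O(1/n)$ in total.

For the norm bound, multiplying $W_j$ by an independent uniform sign gives a standard Gaussian vector. Symmetrization then yields $\mathbb E\|\sum_j(W_j-2a)\|_p\le2\sqrt nD$. Hence

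$$\mathbb E\|\xi'-\xi-\kappa a\|_p\le2t\sqrt nD+(1-\sigma)D\le2D/\sqrt n.\qquad\square$$

### A.4 PROOF OF THEOREM 4

Let $\kappa=e^{-r^2/32}$. We may assume $\kappa\le1/16$, since the claim is otherwise vacuous.

Partition $\mathbb R$ into intervals $I_j$ of length $\ell=r/2$, centered at $j\ell$ for $j\in\mathbb Z$, and let $\pi_j$ be their Gaussian masses. The Gaussian tail bound gives $\pi_1\le\kappa/2$ and $\pi_0\ge1/2$. Comparing densities gives $\pi_{j+1}\le e^{-\ell^2}\pi_j$ for $j\ge1$. Thus $\pi_{j+1}\le\kappa\pi_j$ for all $j\ge0$.

For $j\ge1$, let $u_j=\pi_j-\pi_{j+1}+\pi_{j+2}-\cdots\in[0,\pi_j]$. Define a symmetric nonnegative matrix by

$$P(j-1,j)=P(1-j,-j)=u_j,\qquad P(0,0)=\pi_0-2u_1,$$

with all entries not determined by symmetry equal to zero. Since $u_j+u_{j+1}=\pi_j$, its row sums are the masses of the intervals.

Consider the Markov operator $K$ that moves from $I_i$ to $I_j$ with probability $P(i,j)/\pi_i$, and then draws a Gaussian point conditioned on $I_j$. It is reversible for the Gaussian measure and moves each point by at most $r$.

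The operator $K$ annihilates functions with mean zero on every interval. On the normalized interval indicators, its matrix is $P(i,j)/\sqrt{\pi_i\pi_j}$. Removing the entry $(0,0)$ leaves two off-diagonals with entries at most $\sqrt\kappa$. So $K$ is within $2\sqrt\kappa<1$ of an operator of rank one. Because $K$ is self-adjoint and fixes constants, its norm on mean-zero functions is at most $2\sqrt\kappa$.

The same bound holds for $K^{\otimes d}$, as one sees by splitting each tensor factor into constants and mean-zero functions [Witsenhausen, 1975]. Therefore $K^{\otimes d}\mathbf 1_A$ has mean $\gamma(A)$ and variance at most $4\kappa\gamma(A)$. By Chebyshev's inequality,

$$\mathbb P_{z\sim\gamma}\big[K^{\otimes d}\mathbf 1_A(z)<\lambda/2\big]\le16\kappa/\lambda.$$

The attack queries $q$ independent samples from $K^{\otimes d}(z,\cdot)$ and returns any that lies in $A$. Outside the displayed event, all of them miss with probability at most $e^{-q\lambda/2}$. $\square$

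### A.5 PROOFS OF COROLLARIES 5 AND 6

**Corollary 5.** If $q=o(d^{2/p})$, choose $k$ such that $q+1=o(k)$ and $k=o(d^{2/p})$. Theorem 1 with $M=1$ gives $\liminf R(\lambda,q)\ge1-\lambda-t$ for every $t>0$, which matches the upper bound in (2). The remaining claims follow from Theorem 3, the bounds on $D$, and the lower bound in (2).

**Corollary 6(a).** Take $M=\lfloor\delta/(4\lambda)\rfloor\ge\delta/(8\lambda)$ and $t=\delta/4$. Let $k\ge0$ be the largest integer such that

$$(2^k-1)\exp\big(-t^2d^{2/p}/(2r^2)\big)\le\delta/4.$$

By maximality, $k+1\ge c_\delta(1+d^{2/p}/r^2)$ for some $c_\delta>0$ depending only on $\delta$. If $q+1\le\delta^2(k+1)/(128\lambda)$, each of the four losses in Theorem 1 is at most $\delta/4$. This proves (a) with $c=c_\delta\delta^2/128$.

**Corollary 6(b).** For $p=\infty$, apply Theorem 4 with $q\ge2\log(2/\delta)/\lambda$.

For finite $p$, let $C_0=C_{\delta/2}$ be the constant of Theorem 2, and take $C\ge(1+\delta)C_0$. The radius assumption gives $\sqrt{2L}+C_0\le r/(1+\delta)$. Choose $k=\lceil C_1(1+D^2/r^2)\rceil$. Since $\sqrt L\le r$, a sufficiently large $C_1=C_1(\delta)$ ensures

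$$C_0\big(k^{-1/4}\sqrt L+D/\sqrt k\big)\le\delta r/(1+\delta).$$

The sampler therefore stays within radius $r$ with probability at least $1-\delta/2$. By Markov's inequality, it uses at most $2k/(\delta\lambda)$ queries with probability at least $1-\delta/2$. Since $D^2\le p\,d^{2/p}$, this is at most $CQ$ after increasing $C$. $\square$
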